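# The Rate–Reliability Limit of Cycle-Free Message Passing with Noisy XOR Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much rate an iterative decoder loses when its parity checks are evaluated by noisy gates. We optimize over all binary sparse-graph codes, punctured nodes included, and over all symmetric extrinsic decoders, in the cycle-free regime where density evolution is exact. The channel is binary-input memoryless symmetric, with capacity $0<C<1$. Gate faults are independent and follow any symmetric law, with entropy $\theta$ and Bhattacharyya parameter $B$. We show that, as $\theta\to0$, the smallest information-bit error probability at a fixed design rate $0<R<C$ is
$$B^{(1+o(1))(C/R-1)/\theta}.$$
The same formula gives the vanishing rate loss at milder targets, provided they are smaller than every power of $\theta$. For unpunctured LDPC codes and polynomially small targets, the gap to capacity is of order $\theta\ln(1/\theta)$, and we find its exact constant. The converse bounds also hold with noisy adders and comparators. The matching constructions use real-valued messages and assume that only the XOR gates are noisy.

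## I. Introduction

Shannon's theorem gives the highest rate at which information can be recovered by a receiver that computes without error. When the receiver is built from unreliable gates, it must overcome its own faults as well as the channel noise. A designer then needs to know which rates and error probabilities remain possible for a given quality of hardware.

Iterative correction by unreliable circuits goes back to Taylor [1]. Varshney [2] extended density evolution to faulty decoders. He also pointed out that no Shannon-type description was known of the channel and decoder noise levels compatible with a target error rate. Kameni Ngassa, Savin, Dupraz and Declercq [3] placed the faults in the individual adders, comparators and XOR gates of the Min-Sum decoder. They identified a functional threshold, below which the residual error is small. Later and related work treats finite-alphabet decoders [4], the optimization of degree distributions for a given noisy decoder [5], [6], and missing wires [7]. These studies evaluate or improve particular decoders and ensembles. The converses of [8] apply to general receivers, but they constrain the total number of noisy operations, which is unrestricted here. We know of no earlier matching bounds over all codes and update rules for the gate model of [3].

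In this work we obtain such bounds. Let $R^*(\eta)$ be the highest design rate at which a symmetric extrinsic decoder, operating in the cycle-free regime, reaches error probability $\eta$ on the information bits. Let $k=\ln\eta/\ln B$. If $\theta\to0$, $k\to\infty$ and $k\theta$ stays bounded, then
$$\frac{C}{R^*(\eta)}=1+(1+o(1))\,k\theta. \tag{1}$$
In words, each information bit needs $k$ gates to protect it, and each of these gates consumes $\theta$ bits of channel capacity. For the XOR gates of [3], which flip their output with probability $p_x$, this reads
$$R^*(\eta)=\frac{C}{1+(2+o(1))\,p_x\log_2(1/\eta)} .$$
The converse is non-asymptotic and applies to the noisy Min-Sum decoder. It also shows that, on fixed noisy hardware, no decoder of this class reaches arbitrarily small error at a positive rate.

We then consider targets that are a fixed power of the fault probability, the scale of the error floors studied in [3]. For LDPC codes in which every bit is transmitted and recovered, the smallest gap to capacity is an explicit multiple of $p_x\ln^2(1/p_x)$, to first order.

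The main new step is an inequality that traces the reliability of the information bits back through an arbitrary network of other variable nodes, charging a check of degree $d$ for only $d-2$ gates. It is combined with an entropy count in the tradition of Gallager's rate bound [9], [10]. The constructions rely on spatial coupling [11], analyzed by the potential method of [12].

Section II fixes the notation for codes and channels, and Section III describes the noisy decoders. Section IV gives the density evolution equations of the best decoder. The converse is proved in Section V, and coupled ensembles with noisy checks are studied in Section VI. Section VII contains the asymptotic results, and Section VIII concludes.

## II. Sparse-Graph Codes and Symmetric Channels

### A. Sparse-Graph Codes

A code is given by a Tanner graph $\mathcal H$ with $V$ variable-nodes, indexed by $n$, and $M$ check-nodes, indexed by $m$. Neighborhoods are denoted by $\mathcal H(n)$ and $\mathcal H(m)$, and $d_m=|\mathcal H(m)|\ge1$. Bits take values in $\{\pm1\}$, and a codeword has product $+1$ on every check.

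Bit $n$ is transmitted $r_n\ge0$ times, so $r_n=0$ means that it is punctured. The length is $N=\sum_n r_n$, and the *design rate* is $R=(V-M)/N$, assumed positive.

The code comes with an *information set* $\mathcal I$, that is, a set of variable-nodes whose values are free and determine the codeword. Its size $K$ satisfies $K\ge V-M=NR$. There is no restriction on the degrees, so irregular, protograph, spatially coupled and generator-matrix codes are all included.

### B. Symmetric Channels

A binary-input memoryless symmetric (BMS) channel $\mathsf a$ is a mixture of binary symmetric channels (BSCs). A reliability $D\in[0,1]$ is drawn and revealed, and the input is flipped with probability $(1-D)/2$. With $h$ the binary entropy function in bits, let
$$H(\mathsf a)=\mathbb E\,h\!\left(\tfrac{1-D}2\right),\qquad B(\mathsf a)=\mathbb E\sqrt{1-D^2},\qquad \mu_q(\mathsf a)=\mathbb E D^{2q}.$$
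We also write $I=1-H$, $Z=-\ln B$, and $P_e(\mathsf a)=\mathbb E(1-D)/2$. The useless and perfect channels are $\Delta_0$ and $\Delta_\infty$.

Two independent observations of one bit form the channel $\mathsf a\circledast\mathsf b$. Observations of two independent uniform bits form a channel $\mathsf a\boxplus\mathsf b$ for their product, and the reliabilities multiply. We use the following standard facts [15, Ch. 4], [11, Sec. II], [12, Sec. II].

- **(F1)** $I(\mathsf a)=\sum_{q\ge1}\gamma_q\mu_q(\mathsf a)$, where $\gamma_q=1/(2q(2q-1)\ln2)$ and $\sum_q\gamma_q=1$. In particular $\mu_1/2\le I\le\mu_1$.
- **(F2)** $H(\mathsf a\circledast\mathsf b)+H(\mathsf a\boxplus\mathsf b)=H(\mathsf a)+H(\mathsf b)$.
- **(F3)** $B(\mathsf a\circledast\mathsf b)=B(\mathsf a)B(\mathsf b)$ and $B(\mathsf a\boxplus\mathsf b)\le B(\mathsf a)+B(\mathsf b)$. Also $B^2\le H\le B\le\sqrt{1-\mu_1}$ and $P_e\le B/2$.
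- **(F4)** Both operations are bilinear, continuous, and preserve degradation. The functionals above are monotone under degradation, and $H$ and $B$ are continuous. Sequences ordered by degradation converge.
- **(F5)** A channel with error probability $\varepsilon$ is at least as good as $\mathrm{BSC}(\varepsilon)$, and is degraded with respect to the erasure channel $\mathrm{BEC}(2\varepsilon)$.
- **(F6)** $\mu_1(\mathsf a\circledast\mathsf b)\le\mu_1(\mathsf a)+\mu_1(\mathsf b)$. For two BSCs with moments $a,b$, the left side is $(a+b-2ab)/(1-ab)\le a+b$, and the general case follows by averaging.

**Assumption:** The transmission channel $\mathsf W$ is a fixed BMS channel with capacity $C=I(\mathsf W)\in(0,1)$.

## III. Probabilistic Models for Noisy Decoding

### A. Noisy XOR Gates

**Definition 1.** A *gate model* is a BMS channel $\nu\ne\Delta_\infty$. At each use, independently, an XOR gate draws a reliability $D$ according to $\nu$ and flips its output with probability $(1-D)/2$. The value $D$ is available to the check-node. We write
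$$\theta=H(\nu),\qquad \zeta=Z(\nu).$$

By (F3),
$$e^{-2\zeta}\le\theta\le e^{-\zeta}. \tag{2}$$
The gates of [3] correspond to $\nu=\mathrm{BSC}(p_x)$, whose faults are silent. The model $\nu=\mathrm{BEC}(p)$ describes faults that are always detected. Other choices describe partial or soft detection.

Each outgoing message of a check of degree $d$ goes through $t(d)$ gates, where $t$ is any fixed integer-valued function with
$$\max(d-2,1)\le t(d)\le d .$$
For $d\ge3$, the nested operators of [3] give $t(d)=d-2$. Sign errors on all incoming and outgoing wires, as in the binary model of [2], give $t(d)=d$. We set $t_m=t(d_m)$ and $\nu_m=\nu^{\boxplus t_m}$.

### B. Noisy Message-Passing Decoders

A message consists of a sign and a *magnitude*, the latter taken from an arbitrary alphabet. Negating a message changes only its sign.

**Definition 2.** A *noisy decoder* runs for a fixed number $\ell$ of iterations and consists of the following steps.

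- **VN-processing.** The message $\alpha^{(i)}_{m,n}$ is a function of the channel outputs at $n$ and, if $i\ge1$, of the messages $\beta^{(i)}_{m',n}$ with $m'\ne m$.
- **CN-processing.** The sign of $\beta^{(i+1)}_{m,n}$ is the product of the signs of the $\alpha^{(i)}_{m,n'}$ with $n'\ne n$, of the $t_m$ gate flips, and of an optional correction sign. The correction and the outgoing magnitude are functions of the magnitudes of these messages and of the gate reliabilities.
- **Hard decision.** The estimate $\hat x_n$ is a function of the channel outputs at $n$ and of all the $\beta^{(\ell)}_{m,n}$.

All functions may be independently randomized, and may depend on the edge, the iteration, $\mathsf W$ and $\nu$. The VN-processing and the hard decision are *symmetric*: negating all arguments negates the result, in distribution. The decoder is *cycle-free* if the girth of $\mathcal H$ exceeds $4\ell$.

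**Remark:** The noisy Min-Sum decoder of [3, Algorithm 2], without its optional syndrome check, is of this form. A zero message is given a random sign, and the comparator faults and symmetric adder faults are part of the randomization. Decoders that store earlier messages are not covered.

### C. Achievable Rates

**Definition 3.** For $0<\eta\le1/2$, let $R^*(\eta)$ be the supremum of the design rates of codes that have a cycle-free noisy decoder whose error probability, averaged over $\mathcal I$, is at most $\eta$. The rate $R_{\rm LDPC}(\eta)$ is defined in the same way, except that $r_n=1$ for all $n$ and the error probability is averaged over all bits.

The length, the degrees and the number of iterations are all free in these suprema.

## IV. Density Evolution

We attach channels to the edges of $\mathcal H$ by setting $\mathsf b^{(0)}_{m,n}=\Delta_0$ and
$$\mathsf a^{(i)}_{m,n}=\mathsf W^{\circledast r_n}\circledast\mathop{\circledast}_{m'\in\mathcal H(n)\setminus m}\mathsf b^{(i)}_{m',n},\qquad 
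\mathsf b^{(i+1)}_{m,n}=\nu_m\boxplus\mathop{\boxplus}_{n'\in\mathcal H(m)\setminus n}\mathsf a^{(i)}_{m,n'}. \tag{3}$$
By (F4), these channels improve with $i$. The *a posteriori channel* of bit $n$ is
$$\mathsf p_n=\mathsf W^{\circledast r_n}\circledast\mathop{\circledast}_{m\in\mathcal H(n)}\mathsf b^{(\ell)}_{m,n}.$$

The equations describe the following *frozen experiment*. A word $X$ is drawn uniformly from all of $\{\pm1\}^V$, and its bits are transmitted as before, with outputs $Y$. Each parity $P_m=\prod_{n\in\mathcal H(m)}X_n$ is observed once through $\nu_m$. This observation $S_m$ consists of $t_m$ gate reliabilities and the sign $F_mP_m$, where $F_m$ is the product of the corresponding flips.

If the girth exceeds $4\ell$, the ball of radius $2\ell$ around $n$ is a tree. Then $\mathsf p_n$ is the channel from $X_n$ to the observations in that ball.

**Proposition 1.** For any cycle-free noisy decoder and any transmitted codeword, bit $n$ is in error with probability at least $P_e(\mathsf p_n)$. One such decoder attains equality for all $n$.

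*Proof.* Run the decoder in the frozen experiment, using the sign and reliabilities of $S_m$ in place of the gate flips and gate reliabilities of check $m$. Multiply by $X_n$ the channel outputs at $n$, the messages on the edges of $n$, and the estimate of bit $n$.

By symmetry, the new variables obey the same rules, with the all-$(+1)$ word transmitted and with total flip $F_mP_m\cdot P_m=F_m$ at check $m$. Each check occurs at most once in the computation tree of bit $n$. The flips in this tree therefore have the same joint law as in the real decoder, and the two error probabilities agree. The same change of signs shows that the real error probability does not depend on the codeword.

In the frozen experiment, no estimate based on the ball has error probability below $P_e(\mathsf p_n)$. Belief propagation attains this value. Its check rule multiplies signs and reliabilities separately, so it satisfies Definition 2. $\square$

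**Remark:** Transient and permanent faults are compared in a similar way, for missing wires, in [7].

## V. Lower Bound on the Error Probability

In this section the girth exceeds $4\ell$, and the average of $P_e(\mathsf p_n)$ over $\mathcal I$ is at most $\eta\le1/2$. Let
$$\mathsf a_m=\mathop{\boxplus}_{n\in\mathcal H(m)}\mathsf a^{(\ell-1)}_{m,n}$$
be the channel through which all the incoming messages of check $m$ observe $P_m$. Define the *cost* of this check by
$$\Gamma_m=H(\nu_m\boxplus\mathsf a_m)-H(\mathsf a_m).$$

### A. Total Cost of the Checks

**Proposition 2.** $\sum_m\Gamma_m\le N(C-R)+Kh(\eta)$.

*Proof.* In the frozen experiment the observations are independent given $X$. Hence
$$H(X\mid Y,S)\ge V-NC-\sum_m I(\nu_m)=N(R-C)+\sum_mH(\nu_m).$$
The information bits and the parities determine $X$. By Fano's inequality and the concavity of $h$,
$$H(X\mid Y,S)\le Kh(\eta)+\sum_mH(P_m\mid Y,S)\le Kh(\eta)+\sum_mH(\nu_m\circledast\mathsf a_m).$$
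By (F2), $H(\nu_m\circledast\mathsf a_m)=H(\nu_m)-\Gamma_m$. Comparing the two bounds gives the claim. $\square$

### B. Cost of a Gate

A check with noisy inputs has a small cost, since its faults are hidden by that noise. The next result shows that its reliability falls at least in proportion. For $\zeta\ge2$ put
$$\zeta_+=\frac{\zeta+\frac12\ln\zeta+1}{(1-1/\zeta)^2}=\zeta+O(\ln\zeta).$$

**Proposition 3.** If $\zeta\ge2$, then for every BMS channel $\mathsf a$ and every $t\ge1$,
$$H(\nu^{\boxplus t}\boxplus\mathsf a)-H(\mathsf a)\ \ge\ \frac{\theta}{\zeta_+}\,t\,Z(\nu^{\boxplus t}\boxplus\mathsf a).$$

*Proof.* It suffices to treat $t=1$. Indeed, the left side telescopes, and $Z(\nu^{\boxplus i}\boxplus\mathsf a)$ is nonincreasing in $i$. For $t=1$ the left side is linear in $\mathsf a$ and the right side is convex. We may therefore take $\mathsf a$ to be a BSC, with $\mu_1(\mathsf a)=a$.

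By (F1), the left side is $\sum_qw_qa^q$, where
$$w_q=\gamma_q(1-\mu_q(\nu)),\qquad \sum_qw_q=\theta .$$
Both $q^2\gamma_q$ and $(1-\mu_q(\nu))/q$ are nonincreasing in $q$, hence so is $qw_q$. Let $Q=\lceil\zeta e^{2\zeta}\rceil$. Chebyshev's sum inequality, applied with weights $1/q$ to the sequences $qw_q$ and $a^q$, gives
$$\sum_{q\le Q}w_qa^q\ \ge\ \frac{\big(\sum_{q\le Q}w_q\big)\big(\sum_{q\le Q}a^q/q\big)}{\sum_{q\le Q}1/q}. \tag{4}$$

The denominator is at most $2\zeta+\ln\zeta+2$. By (2), $\sum_{q>Q}\gamma_q\le1/Q\le\theta/\zeta$, so the first factor of the numerator is at least $\theta(1-1/\zeta)$.

For the second factor put $a'=\min(a,1-e^{-2\zeta})$. Then $a'^Q\le e^{-\zeta}\le1/\zeta$, and
$$\sum_{q\le Q}\frac{a^q}q\ge(1-a'^Q)\ln\frac1{1-a'}\ge2(1-1/\zeta)\min\{Z(\mathsf a),\zeta\}.$$
The minimum is at least $Z(\nu\boxplus\mathsf a)$. Substituting in (4) proves the claim. $\square$

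### C. Reliability of the Information Bits

An information bit may draw its reliability from other variable-nodes, at any depth. We show that all of it can be charged to individual gates, apart from lower-order terms.

**Proposition 4.** $\displaystyle\sum_{n\in\mathcal I}Z(\mathsf p_n)\le NZ(\mathsf W)+2\zeta K+\sum_mt_m\,Z(\nu_m\boxplus\mathsf a_m)$.

*Proof.* We first show that, for BMS channels $\mathsf c\ne\Delta_\infty$, $\mathsf a$ and $\mathsf b$,
$$Z(\mathsf c\boxplus\mathsf a)+Z(\mathsf c\boxplus\mathsf b)\le Z(\mathsf c)+Z(\mathsf c\boxplus\mathsf a\boxplus\mathsf b). \tag{5}$$
The function $\varphi(s)=\mathbb E\sqrt{1-D_{\mathsf c}^2e^{-s}}$ is positive and concave on $[0,\infty)$, hence log-concave. Thus $\varphi(s)\varphi(s')\ge\varphi(0)\varphi(s+s')$, and this extends to infinite arguments by continuity. Averaging over the independent variables $s=-2\ln D_{\mathsf a}$ and $s'=-2\ln D_{\mathsf b}$ gives (5).

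Now fix a check $m$ and one of its neighbors $o$. Number the other neighbors $1,\dots,d_m-1$. For a set $T$ of them, let
$$z(T)=Z\Big(\nu_m\boxplus\mathsf a^{(\ell-1)}_{m,o}\boxplus\mathop{\boxplus}_{n\in T}\mathsf a^{(\ell-1)}_{m,n}\Big).$$
Write $z_{m,n}=Z(\mathsf b^{(\ell)}_{m,n})$ and $\bar z_m=Z(\nu_m\boxplus\mathsf a_m)$. All these numbers are at most $\zeta$.

Apply (5) with $\mathsf c$ the channel defining $z(\{1,\dots,n-1\})$, with $\mathsf a$ the input from $n$, and with $\mathsf b$ the combination of the remaining inputs. This gives
$$z_{m,n}-\bar z_m\le z(\{1,\dots,n-1\})-z(\{1,\dots,n\}).$$
Summing over $n\ne o$, we obtain
$$\sum_{n\ne o}z_{m,n}\le z(\emptyset)+(d_m-2)\bar z_m\le z(\emptyset)+t_m\bar z_m. \tag{6}$$

It remains to choose $o$. Select a maximal linearly independent set of checks. These $V-K$ rows of the parity-check matrix, restricted to the columns outside $\mathcal I$, form an invertible matrix. A nonzero term of its determinant gives a bijection $m\mapsto o(m)\in\mathcal H(m)$ from the selected checks onto the nodes outside $\mathcal I$.

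For a selected check take $o=o(m)$. Since the channels improve with the iterations,
$$z(\emptyset)\le Z(\mathsf a^{(\ell)}_{m,o})=Z(\mathsf p_o)-z_{m,o}.$$
Hence (6) gives
$$\sum_{n\in\mathcal H(m)}z_{m,n}\le Z(\mathsf p_{o(m)})+t_m\bar z_m .$$
There are $M-(V-K)\le K$ other checks. For each of them, (6) with any $o$ bounds the same sum by $2\zeta+t_m\bar z_m$.

Add these inequalities over all checks. The left sides sum to $\sum_nZ(\mathsf p_n)-NZ(\mathsf W)$. The terms $Z(\mathsf p_n)$ with $n\notin\mathcal I$ are finite and cancel. $\square$

### D. The Converse

**Theorem 1.** Let $\zeta\ge2$. Suppose that a code of design rate $R$ has a cycle-free noisy decoder with average error probability at most $\eta\le1/2$ on its information bits. Then
$$\ln\frac1{2\eta}\le Z^*+\sqrt{(\zeta+Z(\mathsf W)+2)\,Z^*},$$
where
$$Z^*=\frac{\zeta_+}{\theta}\Big[\max\Big(\frac CR-1,\,0\Big)+h(\eta)\Big]+\frac{Z(\mathsf W)}R+2\zeta .$$

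*Proof.* Propositions 1–4 and the inequality $K\ge NR$ show that the average of $Z(\mathsf p_n)$ over $\mathcal I$ is at most $Z^*$. We pass to error probabilities by tilting, as in [16].

Let $L$ be the log-likelihood ratio, given input $+1$, of a BMS channel with $Z=z<\infty$. Let $\tilde{\mathbb E}$ denote expectation after reweighting by $e^{z-L/2}$. Under this law $L$ is finite and symmetric about zero, and
$$P_e=\tfrac12e^{-z}\,\tilde{\mathbb E}e^{-|L|/2},\qquad \tilde{\mathbb E}\cosh(L/2)\le e^z .$$
Put $\sigma^2=\tilde{\mathbb E}(L/2)^2$. Jensen's inequality gives $P_e\ge\frac12e^{-z-\sigma}$. Since $u\mapsto\cosh\sqrt u$ is convex, it also gives $\cosh\sigma\le e^z$. Differentiation shows that $\ln\cosh\sigma\ge\sqrt{1+\sigma^2}-1$, and therefore $\sigma^2\le z(z+2)$.

Both $z$ and $\sigma^2$ are additive under $\circledast$. Each factor of $\mathsf p_n$ has $z\le\max(\zeta,Z(\mathsf W))$. With $\Lambda=\zeta+Z(\mathsf W)+2$, it follows that
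$$P_e(\mathsf p_n)\ge\tfrac12\exp\Big(-Z(\mathsf p_n)-\sqrt{\Lambda Z(\mathsf p_n)}\Big).$$
The right side is a convex decreasing function of $Z(\mathsf p_n)$. Averaging over $\mathcal I$ completes the proof. $\square$

**Corollary 1.** For every fixed gate model, $R^*(\eta)\to0$ as $\eta\to0$.

*Proof.* By (F5), $\nu$ is degraded with respect to $\mathrm{BEC}(p)$ for some $0<p\le e^{-2}$. By Proposition 1, replacing $\nu$ with this channel can only increase $R^*$. In Theorem 1, $Z^*$ stays bounded as long as $R$ is bounded away from zero. $\square$

## VI. Spatially Coupled Ensembles with Noisy Checks

### A. Threshold Saturation

We need graphs for a more general frozen experiment. Every bit is observed through a channel $\mathsf c$. There are one or two types of checks, and the parity of a check of type $j$ is observed through a channel $\mathsf f_j\ne\Delta_\infty$. Recursion (3) applies with these channels. The *extrinsic channel* of node $n$ is $\circledast_m\mathsf b^{(\ell)}_{m,n}$, which does not use the observation at $n$.

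**Definition 4.** Let $d\ge 2$ be an integer, and let $\tau_j\ge2/d$ be rational. The system $(\mathsf c,\mathsf f_j,\tau_j,d)$ *reaches level* $\beta>0$ if, for all $\tau_j'>\tau_j$, there is an $\ell$ for which graphs of arbitrarily large girth exist with the following properties:

- all check degrees lie between $1$ and $d$;
- there are at most $\tau_j'$ checks of type $j$ per variable-node;
- the extrinsic channels have average Bhattacharyya parameter at most $2\beta$.

Give each variable-node either $\lfloor\tau_jd\rfloor$ or $\lfloor\tau_jd\rfloor+1$ edges of type $j$, with mean $\tau_jd$, independently for the two types. Let $\Lambda_j$ and $\lambda_j=\Lambda_j'/(\tau_jd)$ be the node- and edge-perspective degree polynomials, evaluated using $\circledast$. A *fixed point* is a family $(\mathsf x_j,\mathsf y_j)$ satisfying
$$\mathsf x_j=\mathsf c\circledast\lambda_j(\mathsf y_j)\circledast\mathop{\circledast}_{j'\ne j}\Lambda_{j'}(\mathsf y_{j'}),\qquad \mathsf y_j=\mathsf f_j\boxplus\mathsf x_j^{\boxplus(d-1)}. \tag{7}$$
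Its *potential* is
$$\Phi=U(\mathsf y)-\sum_j\tau_j\sum_q\gamma_q\,\mu_q(\mathsf f_j)\,\psi(\mu_q(\mathsf x_j)), \tag{8}$$
where
$$U(\mathsf y)=H\Big(\mathsf c\circledast\mathop{\circledast}_j\Lambda_j(\mathsf y_j)\Big),\qquad \psi(\mu)=1-\mu^d-d\mu^{d-1}(1-\mu).$$
Note that $\psi(\mu)=\Pr(\mathrm{Bin}(d,1-\mu)\ge2)$ is nonnegative and decreasing.

The next proof adapts the shift argument of [12] to checks that are noisy and of several types.

**Proposition 5.** Suppose that, for some $\xi>0$, every fixed point with $\Phi>-\xi$ satisfies $B(\circledast_j\Lambda_j(\mathsf y_j))\le\beta$. Then the system reaches level $\beta$.

*Proof.* Consider a chain with positions $i\ge1$ and coupling width $w$. Put $\mathsf x_{j,i}=\Delta_\infty$ for $i\le0$, and
$$\bar{\mathsf x}_{j,i}=\frac1w\sum_{s=0}^{w-1}\mathsf x_{j,i-s},\qquad \bar{\mathsf y}_{j,i}=\frac1w\sum_{s=0}^{w-1}\mathsf y_{j,i+s}.$$
Iterate (7) at every position, with these averages on the right sides, starting from $\mathsf y_{j,i}=\Delta_0$. By (F4), the channels improve with the iterations and degrade with $i$. They converge to a stationary profile, for which we keep the same notation. As $i\to\infty$, this profile tends to a fixed point $(\mathsf x_j,\mathsf y_j)$ of (7). We claim that this fixed point satisfies
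$$\Phi\ge-O(1/w), \tag{9}$$
with a constant that depends only on the degrees.

If $\mathsf b'$ is degraded with respect to $\mathsf b$, then (F2) and (F4) give
$$0\le H(\mathsf a*(\mathsf b'-\mathsf b))\le H(\mathsf b'-\mathsf b)$$
for every channel $\mathsf a$ and either operation $*$. Each spatial increment of $\bar{\mathsf x}$ or $\bar{\mathsf y}$ is $1/w$ times a difference of two channels. Hence a term $H(\mathsf a*\delta*\delta')$ containing two such increments is at most $H(\delta)/w$ in absolute value. Along the chain, the values $H(\delta)$ sum to at most $1$.

Expand the increments of the polynomial functionals $U$ and $G_j(\mathsf a)=H(\mathsf f_j\boxplus\mathsf a^{\boxplus d})$ to first order, and sum over $i$. By the preceding paragraph, the Taylor remainders total $O(1/w)$. Since $U\ge0$,
$$\sum_j\tau_jd\sum_{i\ge1}H\big(\mathsf x_{j,i}\circledast(\bar{\mathsf y}_{j,i+1}-\bar{\mathsf y}_{j,i})\big)\le U(\mathsf y)+O(1/w). \tag{10}$$
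Similarly, using (F2) and then rearranging a sum of nonnegative terms,
$$\begin{aligned}
\frac{G_j(\mathsf x_j)-H(\mathsf f_j)}d+O(1/w)&=\sum_{i\ge1}H\big(\mathsf y_{j,i}\boxplus(\bar{\mathsf x}_{j,i}-\bar{\mathsf x}_{j,i-1})\big)\\
&=H(\mathsf x_j)-\sum_{i\ge1}H\big(\bar{\mathsf y}_{j,i}\circledast(\mathsf x_{j,i}-\mathsf x_{j,i-1})\big).
\end{aligned} \tag{11}$$
When the inner sum of (10) is added to the last sum of (11), the result telescopes to $H(\mathsf x_j\circledast\mathsf y_j)$. Therefore
$$U(\mathsf y)+\sum_j\tau_j\Big\{d\big[H(\mathsf x_j)-H(\mathsf x_j\circledast\mathsf y_j)\big]-G_j(\mathsf x_j)+H(\mathsf f_j)\Big\}\ge-O(1/w).$$
By (F2), the square bracket equals $I(\mathsf y_j)-I(\mathsf x_j\boxplus\mathsf y_j)$. Expanding by (F1) shows that the left side is $\Phi$, which proves (9).

Choose $w$ so large that $\Phi>-\xi$. Each position of the stationary profile is at least as good as its limit, so its extrinsic Bhattacharyya parameter is at most $\beta$.

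Now terminate the chain after $L_0$ positions. This only improves the channels, and it multiplies the number of checks per variable-node by at most $1+w/L_0$. Take $L_0$ large enough for the bounds $\tau_j'$. Then take $\ell$ so large that all $L_0$ positions have parameter at most $3\beta/2$.

The recursion is the density evolution of the randomly coupled configuration model [11], [12], in which each edge type is matched separately. The known boundary nodes are deleted, together with any checks left empty. For any given girth, delete one check from each shorter cycle. The expected number of these cycles stays bounded as the graph grows, so only a vanishing fraction of the balls of radius $2\ell$ is affected. Since $B$ is linear, some large graph has average parameter at most $2\beta$. $\square$

### B. Analysis of the Fixed Points

**Proposition 6.** For every $\varepsilon\in(0,1/2)$ there are $d_0$ and $\delta>0$ such that the following hold for $d\ge d_0$.

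(a) Suppose that $\varepsilon\le\tau_j\le1/\varepsilon$ and $I(\mathsf f_j)\ge\varepsilon$ for all $j$, and that
$$\sum_j\tau_j\big[I(\mathsf f_j)-3d\,\mu_1(\mathsf c)^{d-1}\big]>H(\mathsf c). \tag{12}$$
Then the system reaches level $\min_j(2B(\mathsf f_j))^{\lfloor\tau_jd\rfloor}$.

(b) Suppose that there is one check type, that $I(\mathsf f)\ge1-\varepsilon$, and that $(1-\varepsilon)^2\tau>H(\mathsf c)$. Then the system reaches level $e^{-\delta\lfloor\tau d\rfloor}$.

*Proof.* We verify the hypothesis of Proposition 5. For a fixed point, put $u_j=1-\mu_1(\mathsf x_j)$. We always have $U\le H(\mathsf c)$. Every term of $\Lambda_j$ has at least as many factors as every term of $\lambda_j$, so also $U\le H(\mathsf x_j)\le\sqrt{u_j}$.

(a) Let $u_*=(\varepsilon^2/16)^2$ and $d>1/u_*$. We distinguish three cases.

*All $u_j\ge u_*$.* Put $\mu=\max_j\mu_1(\mathsf x_j)\le1-u_*$. By (F6), for large $d$,
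$$\mu\le\mu_1(\mathsf c)+(2d/\varepsilon+2)\mu^{d-1}\le\mu_1(\mathsf c)+\mu/d .$$
Hence $\mu^{d-1}\le3\mu_1(\mathsf c)^{d-1}$. Moreover $\psi(\mu_q(\mathsf x_j))\ge1-d\mu^{d-1}$ for all $q$. So $-\Phi$ is at least the positive difference between the two sides of (12).

*Some $u_j<u_*$ and some $u_{j'}\ge1/d$.* As $d$ grows, $\psi(1-1/d)$ tends to $1-2/e>1/4$. Keeping only the term of type $j'$ with $q=1$ in (8), we get
$$\Phi\le\sqrt{u_*}-\varepsilon^2/8=-\varepsilon^2/16 .$$

*All $u_j<1/d$.* Then $\mu_1(\mathsf y_j)\ge\varepsilon/3$, so $B(\mathsf y_j)\le\sqrt{1-\varepsilon/3}$. By (F3), for large $d$,
$$B(\mathsf y_j)\le B(\mathsf f_j)+d\,B(\mathsf y_j)^{\lfloor\tau_jd\rfloor-1}\le B(\mathsf f_j)+\tfrac12B(\mathsf y_j).$$
Thus $B(\mathsf y_j)\le2B(\mathsf f_j)$ for every $j$, which gives the stated level.

(b) By Chebyshev's inequality, there is an $A=A(\varepsilon)$ such that $\Pr(\mathrm{Bin}(d,u)\ge2)\ge1-\varepsilon$ whenever $du\ge A$. In that case
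$$\Phi\le H(\mathsf c)-(1-\varepsilon)^2\tau<0 .$$
If instead $du<A$ and $d\ge2A$, then $\mu_1(\mathsf y)\ge4^{-A}/2$. Hence $B(\mathsf y)\le e^{-\delta}$ with $\delta=4^{-A-1}$. $\square$

## VII. Asymptotic Analysis of the Achievable Rates

All limits in this section are taken along an arbitrary sequence of gate models with $\theta\to0$. By (2), $\zeta\to\infty$ and $\ln(1/\theta)=\Theta(\zeta)$.

### A. An Inner Code of Bounded Degree

We first construct a code that loses only $O(\theta)$ in rate. It follows the Hsu–Anastasopoulos construction [13], in which an LDPC code feeds a generator-matrix code. Coupling such codes was proposed in [14], and fixed-degree coupled codes for BMS channels with noiseless decoding are studied in [18].

**Proposition 7.** Fix $A\ge2$. For small $\theta$, there are an $\ell_1$ and codes of arbitrarily large girth such that
$$NC\le(1+O(\theta))(V-M),\qquad K\le(1+O(\theta))(V-M),$$
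and every information bit has $B(\mathsf p_n)\le\theta^A$ after $\ell_1$ iterations.

*Proof.* Apply Proposition 6(a) with $\varepsilon=C/2$, a fixed $d\ge\max(d_0,8A+4)$, and
$$\mathsf c=\Delta_0,\qquad\mathsf f_1=\mathsf W\boxplus\nu^{\boxplus(d+1)},\qquad\mathsf f_2=\nu^{\boxplus(d+1)},\qquad\tau_2=\tfrac12 .$$
Here $\mu_1(\mathsf c)=0$, $I(\mathsf f_1)\ge C-(d+1)\theta$, and $I(\mathsf f_2)\ge1-(d+1)\theta$. So (12) holds with $\tau_1=1/(2C)+O(\theta)$. Take $\tau'_j=\tau_j+\theta$. The average extrinsic parameter of the resulting graph is at most
$$2\big(2(d+1)\sqrt\theta\big)^{\lfloor d/2\rfloor}\le\theta^{2A}.$$

Puncture the $V_0$ variable-nodes of this graph. Attach to each check of type 1 a new node, transmitted once. In (3), the checks then observe the parities of the original nodes through channels at least as good as $\mathsf f_1$ and $\mathsf f_2$.

By Markov's inequality, at most $\theta^AV_0$ original nodes have extrinsic parameter above $\theta^A$. Transmit each of these $r=O(\zeta)$ times, with $B(\mathsf W)^r\le\theta^A$. Now every original node has $B(\mathsf p_n)\le\theta^A$, and
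$$NC\le V_0\big(\tfrac12+O(\theta)\big),\qquad V-M\ge V_0\big(\tfrac12-\theta\big).$$

The original nodes determine the codeword, so we can choose the information set among them. By Proposition 1, each information bit can be recovered from the channel outputs with error probability at most $\theta^A$. Fano's inequality gives $K(1-h(\theta^A))\le NC$, which yields the bound on $K$. $\square$

### B. General Sparse-Graph Codes

**Theorem 2.** Let $\theta\to0$, and put $k=\ln(1/\eta)/\zeta$.

(a) If $k\to\infty$ and $k\theta$ is bounded, then
$$\frac C{R^*(\eta)}=1+(1+o(1))\,k\theta .$$

(b) If $\theta^A\le\eta\le\theta^5$ for a fixed $A$, then $C-R^*(\eta)=\Theta(\theta)$.

*Proof.* **Converse.** In both cases $h(\eta)=o(\theta)$, by (2). Put $x=\max(C/R-1,0)$, so that $1/R\le(1+x)/C$. With $v=Z^*/\zeta$, Theorem 1 gives
$$v\le(1+o(1))\frac x\theta+2+o(1),\qquad k-o(1)\le v+(1+o(1))\sqrt v ,$$
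uniformly over codes and decoders. In case (a) we get $v\ge(1-o(1))k$, hence $x\ge(1-o(1))k\theta$. In case (b) we have $k\ge5$. Then $v\ge3$ for small $\theta$, hence $x\ge(1-o(1))\theta$.

Achievability in (b) is Proposition 7. It remains to prove achievability in (a).

**Outline of the construction.** Each information bit is placed in about $k$ additional parities. Once the inner code is decoded, the decoder can recompute these parities up to its own gate faults. We therefore transmit only a syndrome of the parities, just long enough to correct those faults. This is the syndrome compression of [17], applied to the decoder's noise.

**Parameters.** Fix $\varepsilon\in(0,1/8)$, and let
$$\nu'=\nu\boxplus\mathrm{BSC}(\theta^2),\qquad T=\lceil\zeta^2\rceil,\qquad\mathsf c=\nu'^{\boxplus(T+1)}.$$
By (F2), (F3) and (2), we have $H(\nu')\le(1+o(1))\theta$ and $B(\nu')\le3e^{-\zeta}$. Therefore
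$$H(\mathsf c)\le(1+o(1))T\theta,\qquad Z(\mathsf c)\ge\zeta-\ln(3T+3)=(1-o(1))\zeta .$$
Put $k'=\lceil\ln(1/\eta)/Z(\mathsf c)\rceil$, so that $k'\le(1+o(1))k$.

Choose a rational $\tau$ with $(1+4\varepsilon)T\theta\le\tau<(1+5\varepsilon)T\theta$. Set $d=\lceil\zeta^{3/2}/\tau\rceil$ and $\mathsf f=\nu'^{\boxplus(d+1)}$. Then $d\to\infty$ and $H(\mathsf f)=O(\zeta^{-1/2})$. Also $(1-\varepsilon)^2\tau>H(\mathsf c)$ for small $\theta$.

Proposition 6(b) now gives an $\ell_2$ and a graph $\mathcal G_2$ with at most $(1+5\varepsilon)T\theta$ checks per variable-node. Its average extrinsic parameter is at most
$$2e^{-\delta\lfloor\zeta^{3/2}\rfloor}\le\theta^5 .$$
Let $\mathcal G_1$ be a code from Proposition 7 with $A=2$. Put $\ell=\ell_1+\ell_2+2$, and choose both graphs with girth above $4\ell$.

**The code.** It has four layers.

1. There are $K$ information nodes.
2. There are $k'K/T$ parity nodes. Each is tied by its own check, of degree $T+1$, to $T$ information nodes. Every information node lies in $k'$ of these checks.
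3. The parity nodes are the variable-nodes of disjoint copies of $\mathcal G_2$. Each check of these copies receives one new syndrome node. Write $\kappa K$ for the number of syndrome nodes, so that $\kappa\le(1+5\varepsilon)k'\theta$.
4. The information nodes and the syndrome nodes together form the information sets of disjoint copies of $\mathcal G_1$.

We choose $K$ so that all divisibility conditions hold. The copies of $\mathcal G_1$ are transmitted as in Proposition 7. Parity nodes are punctured, except those whose extrinsic parameter in $\mathcal G_2$ exceeds $\theta^2$. These form a fraction at most $\theta^3$, and each is transmitted $r=O(\zeta)$ times, with $B(\mathsf W)^r\le\theta^2$. The first layer is free and determines the others, so it is an information set.

**Girth.** Regard as a block each copy of $\mathcal G_1$, each copy of $\mathcal G_2$, and each check of the second layer. The remaining edges form a finite multigraph on the blocks. Every finite multigraph has finite covers of arbitrarily large girth. Take a cover with girth above $4\ell$, and put a copy of the appropriate block at each of its vertices.

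A cycle of the new Tanner graph either lies inside one block or induces a closed trail in the cover. In both cases its length exceeds $4\ell$. The new graph has the same four layers in the same proportions, and we use it from now on.

**Error probability.** We follow recursion (3), using (F4) to discard messages that are not needed.

From iteration $\ell_1$ on, every information node and every syndrome node sends, to its checks outside $\mathcal G_1$, a channel with $B\le\theta^2$. By (F3) and (F5), this channel is at least as good as $\mathrm{BSC}(\theta^2)$.

From the next iteration on, each parity node receives from its own check a channel at least as good as $\mathsf c$. Each check of $\mathcal G_2$, combined with the message of its syndrome node, acts as a parity observation at least as good as $\mathsf f$.

After $\ell_2$ further iterations, each parity node therefore sends to its own check a channel with $B\le\theta^2$. This comes either from its extrinsic channel in $\mathcal G_2$ or from its direct transmissions.

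In the last iteration, every information node receives $k'$ channels at least as good as $\mathsf c$. Thus $P_e(\mathsf p_n)\le B(\mathsf c)^{k'}\le\eta$, and Proposition 1 provides the decoder.

**Rate.** The copies of $\mathcal G_1$ carry $(1+\kappa)K$ information bits. By Proposition 7, their total value of $V-M$ is at least $(1-O(\theta))(1+\kappa)K$. The second layer adds as many checks as nodes, and the third adds $\kappa K$ checks. Since $\kappa$ is bounded,
$$V-M\ge(1-O(\theta))K .$$
The direct transmissions of parity nodes number $O(\theta^3\zeta k'K/T)=O(\theta^2K)$. Hence
$$NC\le(1+O(\theta))(1+\kappa)K .$$
It follows that
$$C/R\le1+(1+5\varepsilon)k'\theta+O(\theta).$$
Since $k\to\infty$ and $\varepsilon$ is arbitrary, this proves (a). $\square$

Applying part (a) with $k\theta=(1\pm\varepsilon)(C/R-1)$ gives the limit at a fixed rate.

**Corollary 2.** Fix $0<R<C$. Let $\eta^*$ be the infimum of the information-bit error probability over codes of design rate at least $R$ and cycle-free noisy decoders. As $\theta\to0$,
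$$\eta^*=B(\nu)^{(1+o(1))(C/R-1)/H(\nu)}.$$
In particular:

- for silent faults of probability $p_x$, $\ \eta^*=2^{-(1+o(1))(C/R-1)/(2p_x)}$;
- for detected faults of probability $p$, $\ \eta^*=p^{(1+o(1))(C/R-1)/p}$.

**Remark:** The transmission channel enters only through its capacity. At equal fault probability $p$, detecting the faults multiplies the exponent by $(2+o(1))\log_2(1/p)$.

### C. LDPC Codes

We now turn to the codes considered in [3], in which all bits are transmitted and all must be recovered.

**Theorem 3.** Let $g=\mu_1(\mathsf W)\in(0,1)$, and fix $A>0$. If $\theta\to0$, $\theta^A\le\eta\le1/2$ and $h(\eta)\le A\theta$, then
$$C-R_{\rm LDPC}(\eta)=(1+o(1))\,\frac{1-C}{\ln(1/g)}\;\theta\ln\frac1\theta .$$

*Proof.* **Converse.** In the frozen experiment, Proposition 1 and Fano's inequality give $H(X\mid Y,S)\le Nh(\eta)$. On the other hand,
$$H(X\mid Y,S)\ge N(1-C)-\sum_mI(P_m;S_m\mid Y).$$
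By (F2), $I(P_m;S_m\mid Y)=1-J_m$, where
$$J_m=I\big(\nu_m\boxplus\mathsf W^{\boxplus d_m}\big)+H(\nu_m).$$
If $J_m\ge J$ for all $m$, with $0\le J<1$, then $(1-R)(1-J)\ge1-C-h(\eta)$. Hence
$$C-R\ge(1-C-h(\eta))J-h(\eta). \tag{13}$$

Fix $\varepsilon\in(0,1)$, and let $d_1=\lfloor(1-\varepsilon)\ln(1/\theta)/\ln(1/g)\rfloor$. If $d_m\le d_1$, then (F1) gives
$$J_m\ge\tfrac12(1-\theta)^{d_1}g^{d_1}\ge\tfrac14\theta^{1-\varepsilon}\ge d_1\theta$$
for small $\theta$. If $d_m>d_1$, then Proposition 3 with $\mathsf a=\Delta_\infty$, together with (F3), gives
$$J_m\ge H\big(\nu^{\boxplus(d_1-2)}\big)\ge(d_1-2)\,\theta\,\frac{\zeta-\ln d_1}{\zeta_+}=(1-o(1))d_1\theta .$$
Insert this in (13), use $h(\eta)=O(\theta)$, and let $\varepsilon\to0$.

**Achievability.** Let $d$ be the least positive integer with $3dg^{d-1}\le\theta$. Then $d\sim\ln(1/\theta)/\ln(1/g)$. Apply Proposition 6(a) with one check type, $\mathsf c=\mathsf W$ and $\mathsf f=\nu^{\boxplus d}$.

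Condition (12) holds when $\tau(1-(d+1)\theta)>1-C$. We therefore obtain LDPC codes with
$$1-R\le(1-C)\big(1+(1+o(1))d\theta\big).$$
Their error probability is at most $(2d\sqrt\theta)^{\lfloor\tau d\rfloor}$, which is below $\theta^A$ for small $\theta$. $\square$

For the gates of [3], and any target between a fixed power of $p_x$ and a fixed multiple of $p_x$, the smallest gap to capacity is thus
$$(1+o(1))\,\frac{1-C}{\ln2\,\ln(1/g)}\;p_x\ln^2\frac1{p_x}.$$
It is attained with check degree about $\ln(1/p_x)/\ln(1/g)$. The parities of much smaller checks are too predictable from the channel outputs, while larger checks accumulate too many gate faults.

## VIII. Conclusion

We determined the first-order trade-off between design rate and residual error for symmetric extrinsic decoders with noisy XOR gates, in the cycle-free regime and in the limit of small gate noise. For general sparse-graph codes and superpolynomially small targets, it depends only on the capacity of the channel and on the entropy and Bhattacharyya parameter of a gate. For LDPC codes and polynomially small targets, we found the gap to capacity together with its constant.

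Two questions remain open. The first is the constant in Theorem 2(b). The second is the corresponding limit for decoders with memory, with a reliable stopping rule, or with iterations beyond the girth. The simulations of the Self-Corrected Min-Sum decoder and of early stopping in [3] suggest that these features can help. Theorem 1 gives the level they must beat to improve on every decoder considered here.

## References

[1] M. G. Taylor, "Reliable information storage in memories designed from unreliable components," *Bell Syst. Tech. J.*, vol. 47, pp. 2299–2337, 1968.

[2] L. R. Varshney, "Performance of LDPC codes under faulty iterative decoding," *IEEE Trans. Inf. Theory*, vol. 57, no. 7, pp. 4427–4444, 2011.

[3] C. L. Kameni Ngassa, V. Savin, E. Dupraz, and D. Declercq, "Density evolution and functional threshold for the noisy Min-Sum decoder (extended version)," arXiv:1405.6594, 2014.

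[4] E. Dupraz, D. Declercq, B. Vasić, and V. Savin, "Analysis and design of finite alphabet iterative decoders robust to faulty hardware," arXiv:1410.2291, 2014.

[5] S. Yazdi, C. Huang, and L. Dolecek, "Optimal design of a Gallager B noisy decoder for irregular LDPC codes," *IEEE Commun. Lett.*, vol. 16, no. 12, pp. 2052–2055, 2012.

[6] A. Tarighati, H. Farhadi, and F. Lahouti, "Design of LDPC codes robust to noisy message-passing decoding," arXiv:1501.02483, 2015.

[7] L. Chang, A. Chatterjee, and L. R. Varshney, "Performance of LDPC decoders with missing connections," arXiv:1605.00317, 2016.

[8] Z. Liu, Y. Ma, and R. Tafazolli, "Reliable remote inference from unreliable components: Joint communication and computation limits," arXiv:2604.19231, 2026.

[9] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[10] G. Wiechman and I. Sason, "Improved bounds on the parity-check density and achievable rates of binary linear block codes with applications to LDPC codes," arXiv:cs/0505057, 2005.

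[11] S. Kudekar, T. Richardson, and R. Urbanke, "Spatially coupled ensembles universally achieve capacity under belief propagation," arXiv:1201.2999, 2012.

[12] S. Kumar, A. J. Young, N. Macris, and H. D. Pfister, "Threshold saturation for spatially-coupled LDPC and LDGM codes on BMS channels," arXiv:1309.7543, 2013.

[13] C.-H. Hsu and A. Anastasopoulos, "Capacity-achieving codes with bounded graphical complexity and maximum likelihood decoding," *IEEE Trans. Inf. Theory*, vol. 56, no. 3, 2010.

[14] K. Kasai and K. Sakaniwa, "Spatially-coupled MacKay-Neal codes and Hsu-Anastasopoulos codes," in *Proc. IEEE Int. Symp. Inf. Theory*, 2011.

[15] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[16] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Information and Control*, vol. 10, pp. 65–103, 1967.

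[17] A. D. Wyner, "Recent results in the Shannon theory," *IEEE Trans. Inf. Theory*, vol. 20, no. 1, pp. 2–10, 1974.

[18] K. Kasai, "Spatially coupled MacKay-Neal codes achieve capacity on BMS channels at fixed degrees," arXiv:2609.15526, 2026.
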